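# The Capacity of Large Multiuser Multi-Packet Transmission Systems with Poisson Traffic and a Finite Shared Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

An Access Point (AP) that sends at most one packet per node in each frame can fill its spatial streams only if its buffer holds packets for enough different nodes. We determine the load that a large system of this kind can carry with a finite, fully shared buffer. We assume Poisson arrivals with arbitrary per-node shares, memoryless outages and errors, and a frame duration that is affine in the batch size (some convex durations are also allowed).

One explicit scalar equation gives a capacity $\lambda^*$, which corresponds to $m^*$ packets sent and $r^*$ delivered per frame. No scheduler carries more than $(1+1/\sqrt{r^*})^2\lambda^*$. At loads up to $(1-\varepsilon)\lambda^*$, every work-conserving scheduler has a blocking probability of at most $e^{-\varepsilon^2m^*/4}$ times an explicit prefactor. With constant frames or a tuned batch limit, per-node First-In First-Out (FIFO) scheduling carries $\min(\lambda,\lambda^*)$ at every load $\lambda$, up to a lower-order loss. Without outages and with equal error probabilities, this loss is $O(\sqrt{r^*})$ packets per shortest frame duration, and the order cannot be improved. The bounds hold at every system size and are informative when batches are large.

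## 1 Introduction

In Multiuser Multi-Packet Transmission (MPT), a multiple-antenna AP sends a *space-batch* of packets, each to a different single-antenna node. With a finite buffer, the multiplexing gain depends on how many destinations are represented in it. The basic design questions are how much traffic a given buffer supports, and how much the scheduler matters.

Link-layer models of such systems include the cross-layer analysis in [2] and the approximate flow-level model in [3]. The closest work is that of Bellalta, Faridi, Barcelo, Daza and Oliver [1], which extends [4]. They analyze a shared buffer under per-node FIFO scheduling through a *blind estimate*, which treats the destinations of the stored packets as independent and uniform. They point out that this is inexact, since each transmission removes diversity from the buffer, and they assess it by simulation. They leave non-uniform traffic and channel-aware scheduling as open directions.

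Related contention problems have long been studied by replacing a finite population with independent open queues. Examples are interleaved memories [5] and head-of-line blocking in switches [6]. Whitt [7] formulated the idea as the fixed-population-mean method and justified it asymptotically for product-form networks. The closed synchronous model is now called repeated balls-into-bins [8]. For uniform destinations, propagation of chaos on finite time intervals is proved in [9], and the order of the fraction of empty bins is found in [10]. In that model every nonempty queue is served, so there is no batch limit and no scheduler.

When only some queues can be served, serving the longest connected queues is optimal in symmetric systems [11, 12]. Asymptotically optimal policies for many channels and infinite buffers are given in [13]. These results do not give the load supported by a finite shared buffer.

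In this paper we prove a capacity theorem for a system with both a batch limit and a finite shared buffer, allowing unequal traffic shares and unequal channels. Under the assumptions of Section 2, we show the following.

1. No scheduler exceeds an explicit load $\lambda^*$ by more than a relative amount $O(1/\sqrt{r^*})$ (Theorem 1).
2. Below $\lambda^*$, every work-conserving scheduler has exponentially small blocking, even one that starves some nodes whenever it can. With constant frames, the whole vector of queue lengths is exponentially close to a vector of independent queues (Theorem 2).
3. With constant frames or a tuned batch limit, per-node FIFO remains asymptotically optimal at and above $\lambda^*$ (Theorem 3).

The buffer equation behind $\lambda^*$ is of the fixed-population-mean type [5–7]. Domination by a system with a constant arrival rate appears in [8, 10], and the reward comparison in Theorem 3 follows the method of [14]. To our knowledge, the capacity theorem, its uniform error bounds and its independence of the scheduler are new. The main new step is a count of transmissions (Section 3.4), which shows that below capacity a work-conserving scheduler almost never has a choice to make.

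Section 2 describes the system, and Section 3 states and proves the theorems. Section 4 derives their design consequences, and Section 5 concludes.

## 2 System Model and Assumptions

An AP serves $N$ nodes. Packets arrive in a Poisson process of rate $\lambda$, and each is independently directed to node $n$ with probability $p_n>0$. They share a buffer of $K$ packets, initially empty. An arrival is admitted if there is room and is blocked otherwise. As in [1], a packet keeps its place until the end of the frame in which it is delivered.

### 2.1 Packet Scheduling

Let $Q_n(k)$ be the number of packets for node $n$ at the start of frame $k$. Node $n$ is *eligible* if $Q_n(k)>0$ and it is reachable (Section 2.3). The scheduler chooses $m(k)\le M$ eligible nodes and sends one packet to each. The batch limit $M$ is the parameter $s_{\max}$ of [1].

A scheduler may be randomized and may use the whole past. It is *work-conserving* if $m(k)$ is always the smaller of $M$ and the number of eligible nodes. *Per-node FIFO* is the work-conserving scheduler that scans the buffer from the oldest packet, skipping unreachable and already chosen destinations.

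### 2.2 Frame Structure

A frame with $m$ packets lasts $T(m)$. The function $T:[0,M]\to(0,\infty)$ is continuous, nondecreasing and convex, and $T(m)/m$ is nonincreasing. This includes constant frames, and the affine duration used in [1] at any fixed transmission rate. Variable rates are discussed in Section 4.2.

When nothing is sent, the AP spends an empty frame of length $T(0)$. This differs from [1], where an idle AP restarts at the next arrival.

### 2.3 Channel Model and Packet Errors

In each frame, node $n$ is *reachable* with probability $\alpha_n>0$, and the scheduler knows which nodes are reachable. A transmission to a reachable node succeeds with probability $\beta_n>0$, and the outcome is not known in advance. These events are independent across nodes and frames, and independent of the arrivals. Failed packets stay in the buffer. The error model of [1] is $\alpha_n=1$, $\beta_n=1-p_e$.

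Let $G_n(k)$ be the indicator that node $n$ is reachable in frame $k$ and that a transmission to it would succeed. Its mean is $\sigma_n=\alpha_n\beta_n$.

### 2.4 An Example of the System Operation

Take $M=2$, $K=5$ and perfect channels. Suppose the stored destinations are $(4,4,4,3,5)$, oldest first. The buffer is full, so all arrivals in the next frame are blocked.

Per-node FIFO serves nodes 4 and 3 and leaves $(4,4,5)$, which allows another full batch. A different work-conserving scheduler may serve nodes 3 and 5. It leaves $(4,4,4)$ and wastes a stream in the following frame. The analysis must cover schedulers that make such choices persistently.

## 3 Analytical Model

Table 1 lists the main notation. For a vector $X$, we write $|X|$ for the sum of its entries.

| Variable | Description |
|---|---|
| $a(k)$, $b(k)$ | Packets admitted and blocked in frame $k$ |
| $S$, $P_b$ | Throughput in packets per second, and blocking probability |
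| $\gamma=\sum_n p_n/\beta_n$ | Mean number of transmissions per packet |
| $F(r)$ | Buffer requirement for $r$ deliveries per frame |
| $r^*$, $m^*$, $\lambda^*$ | Deliveries per frame, batch size and load at capacity |
| $H=m^*/\sigma_{\min}$ | Scale of the prefactors, where $\sigma_{\min}=\min_n\sigma_n$ |

*Table 1: Notation.*

### 3.1 Performance Metrics and the Capacity Formula

Write $\langle X\rangle$ for the limit of $t^{-1}\sum_{k\le t}E[X(k)]$. Limits are taken along any sequence of horizons on which the finitely many averages used below converge. Every sequence has such a subsequence, so our bounds hold for both upper and lower limits. The metrics are

$$S=\frac{\langle a\rangle}{\langle T(m)\rangle},\qquad P_b=\frac{\langle b\rangle}{\lambda\langle T(m)\rangle}=1-\frac S\lambda .$$

Admission of a packet does not depend on its destination, and the queues are bounded. Hence $\beta_n\langle 1\{n\text{ is scheduled}\}\rangle=p_n\langle a\rangle$, which gives

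$$\langle m\rangle=\gamma\langle a\rangle,\qquad \langle a\rangle\le r_\infty:=\min_n\frac{\sigma_n}{p_n}. \tag{1}$$

For $0\le r<r_\infty$, define

$$q_n(r)=\frac{rp_n(2-rp_n)}{2(\sigma_n-rp_n)},\qquad F(r)=r+\sum_{n=1}^N q_n(r), \tag{2}$$

and put $F(r)=\infty$ for $r\ge r_\infty$. The function $F$ increases continuously from $0$ to $\infty$, so $F(r_K)=K$ has a unique solution. Set

$$r^*=\min\Big(r_K,\frac M\gamma\Big),\qquad m^*=\gamma r^*,\qquad \lambda^*=\frac{r^*}{T(m^*)}. \tag{3}$$

Note that $r^*\le m^*\le\min(M,H)$.

### 3.2 A Reference System of Independent Queues

Fix $0<r<r_\infty$. The *reference system* has neither a buffer limit nor a batch limit:

$$Z_n(k+1)=\big(Z_n(k)-G_n(k)\big)^++V_n(k), \tag{4}$$

where the $V_n(k)$ are independent Poisson variables of mean $rp_n$. Its queues are independent ergodic Markov chains with loads $x_n=rp_n/\sigma_n<1$. Unless stated otherwise, they are stationary.

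Let $B=|Z(k)|+|V(k)|$ be the occupancy just before the departures of a frame, and let $W=\sum_nq_n(r)^2$.

**Lemma 1.** *We have $\Pr\{Z_n>0\}=x_n$, $E[Z_n]=q_n$ and*

$$E\big[(1+u)^{Z_n}\big]\le\frac1{1-q_nu}\qquad(0\le u\le1,\ q_nu<1). \tag{5}$$

*Moreover, $F$ is convex, $E[B]=F(r)$, and*

$$rF'(r)\ge F(r)+W/2,\qquad \operatorname{Var}B\le 2rF'(r). \tag{6}$$

*Proof.* Drop the index $n$ and put $\nu=rp_n<1$. For $|1+u|\le1$, stationarity in (4) gives

$$E\big[(1+u)^Z\big]\,\big[(1+u)e^{-\nu u}-1-(1-\sigma)u\big]=\sigma u\Pr\{Z=0\}.$$

The second bracket equals $(\sigma-\nu)u(1-qu)+O(u^3)$. Expanding at $u=0$ yields $\Pr\{Z=0\}=1-x$ and $E[Z]=q$.

The third derivative of that bracket is $\nu^2(3-\nu(1+u))e^{-\nu u}$, which is nonnegative on $[0,1]$. On this interval the bracket is therefore at least $(\sigma-\nu)u(1-qu)$. In particular, the resulting expression for the generating function has no pole in the range of (5). By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. The identity thus extends to that range, and (5) follows.

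Comparing second-order terms in (5) gives $\operatorname{Var}Z\le q+q^2$. Hence $\operatorname{Var}B\le F+W$. Finally,

$$q=\frac{\sigma(2-\sigma)}{2(\sigma-\nu)}-\frac{2-\sigma-\nu}{2} \tag{7}$$

is convex in $\nu$, and

$$\frac\nu q\frac{dq}{d\nu}=1+\frac{2q(2-\sigma)}{(2-\nu)^2}\ge1+\frac q2 .$$

Multiplying by $q$ and summing over the nodes proves (6). ∎

We will use the inequality $(X-c)^+\le X^2/(4c)$, valid for real $X$ and $c>0$. With (6), it gives

$$E\big(B-F(r)-c\big)^+\le\frac{rF'(r)}{2c},\qquad E\big(F(r)-B-c\big)^+\le\frac{rF'(r)}{2c}. \tag{8}$$

Let $z(k)$ be the number of reachable nodes with $Z_n(k)>0$. Say that node $n$ is *cleared* in frame $k$ if $Z_n(k)=0$ and $G_n(k)=1$.

**Lemma 2.** *Let $1/\sqrt{m^*}\le\varepsilon<1$, and put $r=(1-\varepsilon)r^*$, $\delta=e^{-\varepsilon^2m^*/4}$ and $\ell=\lceil H\rceil$. Then:*

*(i) $\Pr\{B\ge K\}\le\delta$.*

*(ii) $E(z-m^*+2)^+\le3\delta/\varepsilon$.*

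*(iii) If a node is chosen using only the history up to and including $Z(k)$, the probability that it is not cleared in any of the frames $k,\dots,k+\ell-1$ is at most $2H\delta$.*

*Proof.* Put $u=\varepsilon/2$. Since $x_n\le1-\varepsilon$, we have $q_n\le x_n/(1-x_n)\le x_n/\varepsilon$. Thus $q_nu\le x_n/2\le1/2$.

(i) Convexity and (6) give

$$K\ge F(r)+(r_K-r)F'(r)\ge F(r)+\frac{\varepsilon}{1-\varepsilon}\Big(F(r)+\frac W2\Big),$$

that is, $F(r)+uW\le(1-\varepsilon)K$. By (5) and the inequality $-\ln(1-w)\le w+w^2$ for $0\le w\le1/2$,

$$\ln\Pr\{B\ge K\}\le uF(r)+u^2W-K\ln(1+u)\le-u\varepsilon K+\frac{u^2K}2=-\frac38\varepsilon^2K.$$

It remains to note that $K\ge\sum_nq_n(r^*)\ge\sum_nr^*p_n/\sigma_n\ge m^*$.

(ii) The variable $z$ is a sum of independent indicators, with total mean $\sum_n\alpha_nx_n=(1-\varepsilon)m^*$. Use $w^+\le e^{\varepsilon w-1}/\varepsilon$ and $(1-\varepsilon)e^\varepsilon\le1-\varepsilon^2/2$ to obtain

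$$E(z-m^*+2)^+\le\frac{e^{2\varepsilon-1}}\varepsilon\exp\big\{m^*[(1-\varepsilon)e^\varepsilon-1]\big\}\le\frac{3\delta}\varepsilon .$$

(iii) If node $n$ is not cleared in these frames, the positive part in (4) has no effect. Then

$$Z_n(k)+\sum_{j=k}^{k+\ell-1}\big(V_n(j)-G_n(j)\big)\ge0.$$

The increments are independent of each other and of the history, and

$$E(1+u)^{V_n-G_n}=e^{rp_nu}\Big(1-\frac{\sigma_nu}{1+u}\Big)\le e^{\sigma_nu(u-\varepsilon)}\le e^{-\sigma_{\min}\varepsilon^2/4}.$$

Markov's inequality, applied conditionally on the history, bounds the probability by $\delta\,E\max_n(1+u)^{Z_n(k)}$. By (5), $E(1+u)^{Z_n}-1\le x_n$. The expected maximum is therefore at most $1+\sum_nx_n\le2H$. ∎

### 3.3 An Upper Bound for All Schedulers

**Theorem 1.** *For every scheduler and every $\lambda$,*

$$S\le\Big(1+\frac1{\sqrt{r^*}}\Big)^2\lambda^* .$$

*Proof.* We first show that

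$$\langle a\rangle\le(\sqrt{r^*}+1)^2. \tag{9}$$

Put $d=\sqrt{r^*}$. If $r^*=M/\gamma$ or $r_\infty\le r^*+2d$, then (9) follows from (1). Otherwise $r^*=r_K$, and $r=r_K+d$ satisfies $r_\infty-r>d$.

*An auxiliary system.* Draw in advance an infinite list of independent destinations with law $p$. Give its $i$-th entry to the $i$-th admitted packet. This does not change the law of the system.

An auxiliary system uses the same list and the same $G_n(k)$. It has no buffer limit and serves every eligible node. In frame $k$ it takes the next

$$\max\big(v(k),\,K-|Q'(k)|\big)$$

packets of the list. Here $Q'$ is its queue vector, and the $v(k)$ are independent Poisson variables of mean $r$.

Let $A(k)$ count the admissions before frame $k$, and let $D_n(k)$ count the deliveries to $n$ before frame $k$. Let $c_n(A)$ be the number of entries equal to $n$ among the first $A$ of the list. Under any scheduler,

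$$A(k+1)\le K+|D(k)|,\qquad D_n(k+1)\le\min\big\{D_n(k)+G_n(k),\,c_n(A(k))\big\}.$$

In the auxiliary system the first inequality is reversed and the second is an equality. By induction, its counters satisfy $A'\ge A$ and $D'\ge D$.

*Its admission rate.* The first $v(k)$ packets that it takes in frame $k$ have destinations independent of its past. They feed a copy $Z^0$ of (4), started empty, with $Z^0\le Q'$. The number of further packets taken is at most $(K-|Z^0(k)|-v(k))^+$. Since $Z^0$ converges in law to the stationary vector,

$$\langle a\rangle\le r+E(K-B)^+ .$$

From $r_\infty-r>d$ we get $\sigma_n-r_Kp_n\le2(\sigma_n-rp_n)$. Formula (7) then gives $F(r)-K\ge dF'(r)/2$. By (8), $E(K-B)^+\le r/d$. As $r+r/d=(\sqrt{r^*}+1)^2$, this proves (9).

*Throughput.* By (1) and Jensen's inequality, $S\le\langle a\rangle/T(\gamma\langle a\rangle)$. If $\langle a\rangle\le r^*$, this is at most $\lambda^*$, because $m/T(m)$ is nondecreasing. Otherwise it is at most $\langle a\rangle/T(m^*)$, and (9) applies. ∎

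### 3.4 Work-Conserving Schedulers in Non-Saturation Conditions

**Theorem 2.** *Let $1/\sqrt{m^*}\le\varepsilon<1$, and consider any work-conserving scheduler.*

*(a) If $\lambda\le(1-\varepsilon)\lambda^*$, then*

$$P_b\le12\,\frac{T(m^*)}{T(0)}\,H^{3/2}\,e^{-\varepsilon^2m^*/4}.$$

*(b) If $T$ is constant and $\lambda=(1-\varepsilon)\lambda^*$, the system can be coupled to the stationary reference system with $r=\lambda T$ so that*

$$\langle1\{Q\ne Z\}\rangle\le34\,H^{7/2}\,e^{-\varepsilon^2m^*/4}.$$

*Proof.* Take $r$, $\delta$ and $\ell$ from Lemma 2. Note that $H\ge1$, $\ell\le2H$ and $1/\varepsilon\le\sqrt H$.

*Step 1: a system below both $Q$ and $Z$.* For each frame, take an independent unit-rate Poisson process on $[0,\infty)$, with an independent destination attached to each point. The real arrivals of frame $k$ are the points in $[0,\lambda T(m(k))]$. The reference system receives the points in $[0,r]$.

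Call an admitted packet *regular* if its point lies in $[0,r]$, and *excess* otherwise. Let $Y$ start empty and follow (4), fed by the regular packets only. By induction, $Y\le Z$ and $Y\le Q$ componentwise.

Let $y(k)$ count the reachable nodes with $Y_n(k)>0$. Then $y\le z$, and work conservation gives $m\ge\min(y,M)$.

*Step 2: counting transmissions.* Let $\rho$ be the average number of excess packets per frame. The balance argument for (1) also applies to $Y$, and gives $\langle y\rangle=\gamma(\langle a\rangle-\rho)$. Hence $\langle m-y\rangle=\gamma\rho$.

We have $\lambda T(m^*)\le r$, and $T(m)\le mT(m^*)/m^*$ for $m\ge m^*$. Thus $(\lambda T(m)-r)^+\le r(m-m^*)^+/m^*$ for all $m$. Since $\gamma r=(1-\varepsilon)m^*$,

$$\langle m-y\rangle\le(1-\varepsilon)\langle(m-m^*)^+\rangle. \tag{10}$$

Call a frame *bad* if $m\ge m^*$ or $m>y$. In every frame,

$$m-y\ \ge\ (m-m^*)^++1\{\text{bad}\}-(z-m^*+2)^+. \tag{11}$$

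To check this, suppose first that $z\le m^*-1$. Then $y\le m^*-1<M$, so $m\ge y$. If $m\ge m^*$, we have $m-y\ge m-m^*+1$. If $m<m^*$, we have $m-y\ge1\{m>y\}$. Both cases give (11).

Suppose instead that $z>m^*-1$. Since $\min(m,m^*)\ge\min(y,m^*)$, we have $m-y\ge(m-m^*)^+-(z-m^*)^+$. Also $1+(z-m^*)^+\le z-m^*+2$, which gives (11) again.

Now average (11), and apply (10) and Lemma 2(ii):

$$\langle1\{\text{bad}\}\rangle+\varepsilon\langle(m-m^*)^+\rangle\le3\delta/\varepsilon. \tag{12}$$

*Step 3: any additional backlog soon causes a bad frame.* If $Q(k)\ne Y(k)$, choose a node $n$ with $Q_n(k)>Y_n(k)$. Let $j\ge k$ be the first frame in which $Y_n(j)=0$ and $n$ is reachable. If $n$ is cleared in one of the frames $k,\dots,k+\ell-1$, then $j<k+\ell$, because $Y\le Z$.

Before frame $j$, the difference $Q_n-Y_n$ cannot decrease. Indeed, $Y_n$ loses a packet whenever $Q_n$ does, and $Q_n$ receives every packet that $Y_n$ receives. So in frame $j$, node $n$ is eligible but is not counted by $y(j)$. Work conservation gives $m(j)\ge\min(y(j)+1,M)$, and frame $j$ is bad. By Lemma 2(iii) and (12),

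$$\langle1\{Q\ne Y\}\rangle\le\ell\,\langle1\{\text{bad}\}\rangle+2H\delta\le8H^{3/2}\delta. \tag{13}$$

*Step 4: blocking.* Put $r'=\lambda T(m^*)\le r$. A point at a position $t\le r'$ is blocked only if $|Q(k)|$ plus the number of earlier points is at least $K$. For each $t$, this condition has probability at most $\Pr\{Q(k)\ne Y(k)\}+\Pr\{B\ge K\}$.

Integrate over $t\in[0,r']$, and count every arrival beyond $r'$ as blocked. Using (12), (13) and Lemma 2(i),

$$\langle b\rangle\le r'\Big(8H^{3/2}\delta+\delta+\frac{\langle(m-m^*)^+\rangle}{m^*}\Big)\le12\,r'H^{3/2}\delta. \tag{14}$$

Dividing by $\lambda\langle T(m)\rangle\ge\lambda T(0)$ proves (a).

*Step 5: constant frames.* In case (b), the real and reference arrivals coincide. The difference $Z_n-Y_n$ gains one for each blocked packet for $n$. It loses one when $Y_n=0<Z_n$ and $G_n=1$. Since $E|Z|$ is finite and constant, these decrements occur at total average rate $\langle b\rangle$. By (14), this rate is at most $12H^{5/2}\delta$.

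If $Z_n(k)>Y_n(k)$, a decrement must occur before $n$ is next cleared. By Lemma 2(iii),

$$\langle1\{Y\ne Z\}\rangle\le\ell\langle b\rangle+2H\delta\le26H^{7/2}\delta.$$

Adding (13) proves (b). ∎

Part (b) bounds the total variation distance between the long-run law of all $N$ queue lengths and an explicit product law.

### 3.5 Per-node FIFO at Arbitrary Loads

At and above capacity the buffer may fill often, and the preceding argument no longer applies. Per-node FIFO has a monotonicity property that covers these loads.

Suppose that packets are admitted in order from a fixed list. Describe the state by $(A,\mathcal D)$, where the first $A$ entries have been admitted and $\mathcal D$ is the set of delivered entries.

**Lemma 3.** *Consider two per-node FIFO systems with the same $K$, $M$, list and channel outcomes, and the same number of arrivals in each frame. The first may reject additional arrivals. If $A\le A'$ and $\mathcal D\subseteq\mathcal D'$ initially, then this holds after every frame.*

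*Proof.* With $v$ arrivals, the new value of $A$ is at most $\min(A+v,K+|\mathcal D|)$. The new value of $A'$ equals $\min(A'+v,K+|\mathcal D'|)$. So the first relation persists.

Suppose that the first system delivers an entry $i\notin\mathcal D'$. Then $i$ is also stored in the second system, where the packets ahead of it form a subset of those ahead of it in the first. FIFO sends a packet exactly when its node is reachable, no packet ahead has the same destination, and the packets ahead have fewer than $M$ distinct reachable destinations. Hence the second system also sends and delivers $i$. ∎

**Theorem 3.** *Under per-node FIFO, for every $\lambda$,*

$$S\ \ge\ \min\Big(\lambda,\frac{r^*}{T(M)}\Big)-\frac\Delta{T(0)}, \tag{15}$$

*with $\Delta=15\sqrt{r^*\ln(e+H)}$. If all $\alpha_n=1$, one may instead take $\Delta=4\sqrt{\kappa r^*}$, where $\kappa=\max_n\beta_n/\min_n\beta_n$.*

*In particular, if $T$ is constant or $M=\lceil m^*\rceil$, then*

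$$S\ \ge\ \min(\lambda,\lambda^*)-\frac{\Delta+1}{T(0)}. \tag{16}$$

Lowering the batch limit to $\lceil m^*\rceil$ changes none of the quantities in (3), so the last condition can always be arranged.

*Proof.* Assume $\Delta<r^*$, since otherwise (15) is trivial. For $0<r<r^*$, define the *paced system* as per-node FIFO with a Poisson number of arrivals of mean $r$ in every frame. Let $J_t(w)$ be its expected number of admissions in $t$ frames, starting from the ordered buffer content $w$. Suppose that

$$\liminf_{t\to\infty}J_t(\emptyset)/t\ge r-L. \tag{17}$$

We first show that (15) then holds with $r^*-r+L$ in place of $\Delta$. Afterwards we bound $L$.

*Step 1: reduction to the paced system.* Let $w$ have $i<K$ packets, and let $wn$ be $w$ with a packet for $n$ appended. Then

$$J_t(w)-1\le\sum_np_nJ_t(wn)\le J_t(w). \tag{18}$$

To see this, use a list consisting of $w$ followed by independent destinations. For the left inequality, apply Lemma 3 to the states $(i,\emptyset)$ and $(i+1,\emptyset)$. For the right one, apply it to $(i+1,\emptyset)$ and $(i+1,\{i+1\})$.

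By (18), one more arrival in the first frame changes the expected total number of admissions, counting that arrival, by an amount in $[0,1]$. This remains true given the reachable nodes of that frame. Changing the Poisson mean of that frame from $r$ to $\mu$ therefore lowers the total by at most $(r-\mu)^+$.

If $w_k$ is the content of the real buffer at the start of frame $k$, it follows that

$$E\big[a(k)+J_{t-k}(w_{k+1})\big]\ge E\big[J_{t-k+1}(w_k)\big]-E\big(r-\lambda T(m(k))\big)^+ .$$

Sum over $k\le t$ and use (17):

$$\langle a\rangle\ge\langle\min(r,\lambda T(m))\rangle-L\ge\min\Big(\lambda,\frac r{T(M)}\Big)\langle T(m)\rangle-L.$$

Dividing by $\langle T(m)\rangle\ge T(0)$ proves the reduction.

*Step 2: general channels.* Take $\varepsilon=3\sqrt{\ln(e+H)/m^*}$ and $r=(1-\varepsilon)r^*$. Then $r^*-r\le3\sqrt{r^*\ln(e+H)}<r^*$, so $\varepsilon<1$. Apply Theorem 2(a) to the paced system, taking frames of unit length. It gives (17) with

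$$L=12r^*H^{-3/4}\le12\sqrt{r^*}.$$

This proves (15) with the first value of $\Delta$.

*Step 3: no outages.* Put $d=2\sqrt{\kappa r^*}$ and $r=r^*-d$. Place the arrivals of each frame on $[0,r]$, as in Section 3.4.

We compare the paced system with a *cautious* system, which is told the outcomes of the current frame. Call a node *occupied* if one of its currently stored packets will remain after this frame. The cautious system admits an arrival only if there is room and fewer than $M$ nodes are occupied. This decision ignores the arrival's destination, so destinations may be drawn from the list at admission. By Lemma 3, the cautious system admits no more than the paced system.

The cautious system starts every frame with at most $M$ backlogged nodes, and serves them all. Attaching the destinations to the arrivals instead, its queues are therefore bounded by $Z$. We estimate its two kinds of rejection.

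At most $(B-K)^+$ arrivals per frame are rejected for lack of room. Convexity gives $K-F(r)\ge dF'(r)$, so (8) bounds their mean by $r/(2d)$.

For the other rejections, let $z_h$ count the nodes that have $(Z_n-G_n)^+>0$ or an arrival in $[0,r-h)$. This bounds the number of occupied nodes at position $r-h$. Nodes are counted independently. Node $n$ is not counted with probability $(1-x_n)e^{p_nh}$, since at $h=0$ this probability is $1-x_n$ by stationarity.

Put $c=\sum_np_n(1-x_n)$ and $\beta_{\min}=\min_n\beta_n$. Using $\sum_nx_n=\gamma r\le M-\gamma d$ and $p_nh\le1$,

$$E[z_h]\le M-\gamma d-ch,\qquad \operatorname{Var}z_h\le e\sum_nx_n(1-x_n)\le\frac{e\,rc}{\beta_{\min}}.$$

By Chebyshev's inequality, the mean number of these rejections per frame is at most

$$\int_0^r\Pr\{z_h\ge M\}\,dh\le\frac{e\,rc}{\beta_{\min}}\int_0^\infty\frac{dh}{(\gamma d+ch)^2}=\frac{e\,r}{\beta_{\min}\gamma d}\le\frac{e\kappa r}d .$$

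Thus (17) holds with $L=(\tfrac12+e\kappa)r/d\le2\sqrt{\kappa r^*}$. Hence $d+L\le4\sqrt{\kappa r^*}$, as required.

Finally, $r^*/T(M)=\lambda^*$ if $T$ is constant. If $M=\lceil m^*\rceil$, then $r^*/T(M)\ge\lambda^*m^*/M\ge\lambda^*-1/T(0)$. This gives (16). ∎

**The square-root loss is necessary.** Take $T=1$, perfect channels, uniform traffic, $N=M^2$, $K=2M$ and $\lambda=M$. Then $F(M-1)\le K$, so $M-1\le\lambda^*\le M$.

Packets admitted in one frame occupy the buffer throughout the next, so $a(k)+a(k+1)\le2M$. The number $X$ of arrivals in two frames is Poisson with mean $2M$. Every scheduler therefore satisfies

$$S\le M-\tfrac12E(X-2M)^+=M-(1+o(1))\sqrt{M/(4\pi)}.$$

So no scheduler satisfies (16) in general with $\Delta=o(\sqrt{r^*})$.

## 4 Results

Consider any sequence of systems with $m^*\to\infty$, with $\sigma_{\min}$ bounded away from zero and with $T(m^*)/T(0)$ bounded. No further relation between $N$, $M$, $K$ and $p$ is needed. At the load $\lambda=c\lambda^*$, with $c>0$ fixed:

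- If $c<1$, then $P_b\to0$ exponentially in $m^*$ under every work-conserving scheduler.
- If $c>1$, then $\liminf P_b\ge1-1/c$ under every scheduler.
- Under per-node FIFO, with constant frames or $M=\lceil m^*\rceil$, we have $P_b\to(1-1/c)^+$ for every $c$.

In this sense $\lambda^*$ is the capacity of the system. We now examine how it depends on the parameters.

### 4.1 Buffer Size and Number of Users

For uniform traffic and perfect channels, (2) and (3) become

$$F(m)=2m+\frac{m^2}{2(N-m)},\qquad m^*=\min\Big\{M,\ \frac{2N+K-\sqrt{4N^2-2NK+K^2}}3\Big\}.$$

Thus $F(m)$ is the buffer needed to sustain $m$ streams. Once $K\ge F(M)$, more buffer does not raise the capacity.

For comparison, the blind estimate assigns on average $N\big(1-(1-1/N)^{K-m}\big)$ distinct destinations to the packets left when a batch of $m$ leaves a full buffer. Equating this with $m$ suggests $K\approx m+N\ln\frac N{N-m}$ for large $N$. Table 2 compares the two values.

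| $m/N$ | 0.25 | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $K/N$ suggested by the blind estimate | 0.538 | 1.19 | 2.41 | 3.20 | 5.60 |
| $F(m)/N$ | 0.542 | 1.25 | 3.20 | 5.85 | 51.0 |

*Table 2: Buffer per node needed to sustain $m$ streams.*

The two expressions agree to second order in $m/N$. This is consistent with the observation in [1] that the estimate is accurate for many nodes and least accurate at $N=M$.

For $m=(1-\eta)N$ with small $\eta$, however, the required buffer is about $N/(2\eta)$, while the estimate suggests about $N\ln(1/\eta)$. It can therefore understate the requirement by an arbitrarily large factor.

### 4.2 Channel Conditions and Errors

The function $F$ depends on the channels only through the products $\sigma_n=\alpha_n\beta_n$. It is the same whether or not the AP can foresee a failure.

For example, take constant frames and $\sigma_n=\sigma<1$. Without channel knowledge ($\alpha_n=1$), we get $r^*=\min(r_K,\sigma M)$. With perfect knowledge ($\beta_n=1$), we get $r^*=\min(r_K,M)$. Channel knowledge thus adds no capacity when $K\le F(\sigma M)$. It gives the full gain $1/\sigma$ exactly when $K\ge F(M)$.

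The proofs also give bounds when the rate is selected at the start of each frame, from fading that is independent of the arrivals and errors, as in [1]. Theorem 1 uses $T(m)$ only as a lower bound on the frame duration. Theorems 2(a) and 3 use it only as an upper bound, provided that $T(0)$ in their denominators is replaced by the shortest possible duration. They therefore apply with the highest and the lowest rate, respectively. The two resulting capacities are close when the control overhead dominates the frame, but need not be close otherwise.

### 4.3 Heterogeneous Traffic Loads

Suppose that all nodes have the same $\alpha_n$ and the same $\beta_n$. Then $\gamma$ does not depend on $p$. By (7), $F(r)$ is a symmetric convex function of $p$. Hence $\lambda^*$ is Schur-concave: making the traffic more balanced never lowers it.

In particular, suppose that no node has a share above $1/j$, for an integer $j\le N$. Then the capacity lies between those of the homogeneous networks with $j$ and with $N$ nodes. This proves, at the level of capacity, the bracketing that [1] observed by simulation for the blocking probability.

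## 5 Conclusions

We have determined the capacity of large Multiuser MPT systems with a fully shared buffer, Poisson traffic and memoryless channels, for frame durations as in Section 2.2. It is given by (2) and (3) for arbitrary traffic shares. Every work-conserving scheduler carries loads below it with exponentially small blocking. With constant frames or a tuned batch limit, per-node FIFO is also asymptotically optimal in overload.

The constants have not been optimized, and the error bounds are too weak to certify the formula for an AP with only a few streams. Other questions left open are: 1) the overload throughput of other work-conserving schedulers, and of FIFO with variable frames and an untuned batch limit; 2) the exact capacity under general rate adaptation; and 3) the effect of bursty destinations, packet aggregation and destination-dependent admission.

## References

[1] B. Bellalta, A. Faridi, J. Barcelo, V. Daza and M. Oliver. Performance analysis of a multiuser multi-packet transmission system for WLANs in non-saturation conditions. arXiv:1207.3506.

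[2] M. M. Rashid, E. Hossain and V. K. Bhargava. Cross-layer analysis of downlink V-BLAST MIMO transmission exploiting multiuser diversity. *IEEE Transactions on Wireless Communications*, 8, 2009.

[3] I. Merah, M. Kieffer, S.-E. Elayoubi, T. Clessienne and B. Sayrac. A unified PHY–MAC queuing theoretical framework for MU-MIMO optimization. arXiv:2612.26323.

[4] B. Bellalta, V. Daza and M. Oliver. An approximate queueing model for multi-rate multi-user MIMO systems. *IEEE Communications Letters*, 15(4), 2011.

[5] F. Baskett and A. J. Smith. Interference in multiprocessor computer systems with interleaved memory. *Communications of the ACM*, 19(6), 1976.

[6] M. Karol, M. Hluchyj and S. Morgan. Input versus output queueing on a space-division packet switch. *IEEE Transactions on Communications*, 35(12), 1987.

[7] W. Whitt. Open and closed models for networks of queues. *AT&T Bell Laboratories Technical Journal*, 63(9), 1984.

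[8] L. Becchetti, A. Clementi, E. Natale, F. Pasquale and G. Posta. Self-stabilizing repeated balls-into-bins. arXiv:1501.04822.

[9] N. Cancrini and G. Posta. Propagation of chaos for a balls into bins model. arXiv:1809.08019.

[10] D. Los and T. Sauerwald. Tight bounds for repeated balls-into-bins. arXiv:2203.12400.

[11] L. Tassiulas and A. Ephremides. Dynamic server allocation to parallel queues with randomly varying connectivity. *IEEE Transactions on Information Theory*, 39(2), 1993.

[12] A. Ganti, E. Modiano and J. N. Tsitsiklis. Optimal transmission scheduling in symmetric communication models with intermittent connectivity. *IEEE Transactions on Information Theory*, 53(3), 2007.

[13] B. Ji, G. R. Gupta, X. Lin and N. B. Shroff. Low-complexity scheduling policies for achieving throughput and asymptotic delay optimality in multi-channel wireless networks. arXiv:1301.3598.

[14] N. M. van Dijk and M. L. Puterman. Perturbation theory for Markov reward processes with applications to queueing systems. *Advances in Applied Probability*, 20(1), 1988.
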